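# Mismatch-Tolerant Distribution Matching and Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arithmetic matchers and compressors need identical probabilities at encoder and decoder. This work determines, to first order, the cost of dropping that requirement. The two ends hold next-symbol distributions on a finite alphabet whose log-odds differ by at most $\Delta$, and decoding must never fail. Let $G$ be the average of $1-\sum_a p(a)^2$ along the sequence. For long inputs and target probabilities bounded away from zero, a matcher is presented whose divergence plus rate loss is at most $2\Delta G+o(\Delta)$ nats per symbol. A related compressor has redundancy at most $\Delta G+o(\Delta)$ per symbol. Both evaluate the model once per symbol, need no shared randomness, and take expected time per symbol polynomial in $1/\Delta$ and the alphabet size. In the worst case over models near any given positive distribution, the factor 2 is optimal among matchers that evaluate the model only along their output, and the factor 1 is optimal among all compressors. Compressors that first make both ends agree on causally quantized probabilities lose at least order $\Delta^{2/3}$ in the worst case.

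## I. Introduction

A *distribution matcher* maps data bits invertibly to symbols that look as if they were drawn from a target law. Matchers are used for probabilistic shaping [2] and, with a language model as the target, for steganography [3]. Baur and Böcherer [1] showed that arithmetic coding can match online with bounded divergence, and that the same algorithm compresses. They also noted a condition: the decoder has to reproduce the encoder's floating-point computations. A small error in an early probability can move the code interval by much more than its final width.

Integer arithmetic meets this condition when the probabilities form a shared table [4]. It does not help when each end computes the probabilities itself, for example by running a neural network on its own hardware. Adler and Tang [5] posed this problem for compression. Their algorithm PMATIC makes both ends agree on quantized probabilities. For mismatch $\Delta$, and under a uniformity assumption, it loses $O(\sqrt{\Delta\log(1/\Delta)})$ per binary symbol. Hu and Tang [6] give a Huffman-like alternative; see also [7]. A loss linear in $\Delta$ follows from the hashing scheme of Juba, Kalai, Khanna and Sudan [8], for which one-shot lower bounds appear in [9]. However, that scheme has to search through all strings of a block of length about $1/\Delta$. We know of no corresponding results for matching.

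This work shows that a linear loss is attainable in polynomial time with one model evaluation per symbol, and it finds the optimal constants. Section II states the problem and proves the $\Delta^{2/3}$ limit of quantization. Section III presents the matcher. Section IV bounds its loss (Theorem 1), gives the converse (Theorem 2), and treats compression (Theorem 3). Section V evaluates the bounds.

Several ingredients are borrowed:

- sampling by an exponential race, as in [10];
- describing a decoding rule instead of a symbol, as in coding with causal side information [11];
- simulating a channel with a polar transform [12];
- returning unused randomness to a stack, as in bits-back coding [13];
- selecting the first list entry that lies in a set, as in [14].

## II. Matching with Mismatched Models

### A. Models and mismatch

The alphabet is $\{0,\dots,m-1\}$ with $m\ge2$. A *model* $P$ assigns to every finite string, called a context, a probability mass function (pmf) with positive entries. Looking up one pmf is a *call*. For a string $\mathbf y=y_1\dots y_T$, we write $p_t$ for the pmf at context $y_1\dots y_{t-1}$, and $P(\mathbf y)=\prod_t p_t(y_t)$. A discrete memoryless source is a model with only one pmf. Information is measured in nats unless stated otherwise.

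The encoder holds $P$. The decoder holds a model $Q$ with pmfs $q_t$. The models are *$\Delta$-close* if at every context
$$\frac{q(a)}{q(a')}\le e^{\Delta}\,\frac{p(a)}{p(a')}\qquad\text{for all }a,a'. \tag{1}$$
This symmetric condition says that the two logit vectors can be chosen to differ by at most $\Delta/2$ in each entry, which is the setting of [5]. The ratio $q/p$ takes a value at most 1 and a value at least 1, so (1) implies $e^{-\Delta}\le q(a)/p(a)\le e^{\Delta}$.

Adding a real number $s$ to the logit of a symbol changes its probability $z$ to
$$\sigma_s(z)=\frac{z}{z+e^{-s}(1-z)}\le z\,e^{s(1-z)}, \tag{2}$$
where the inequality follows from the convexity of the exponential. We define
$$G(p)=\sum_a p(a)\bigl(1-p(a)\bigr)\le 1-\frac1m .$$

### B. Tolerant codes

A matcher encodes $k$ bits into a string of variable length $T$. A compressor encodes $n$ symbols into a variable number $\ell$ of bits. Either code is *$\Delta$-tolerant* on a class of models if the following holds for every $P$ in the class, every $\Delta$-close $Q$, and every input. The decoder, reading the codeword followed by arbitrary symbols, returns the input and the length of the codeword. In particular, the codewords that a given $Q$ may receive form a prefix-free set. Encoders may toss coins, but no errors are allowed.

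A matcher is *one-call* if its encoder calls the model only at the string emitted so far, and emits a symbol after each call. An online arithmetic matcher whose target has memory uses the model in this way until its final step.

### C. Informational divergence

Let $Y$ be the output of a matcher for uniform input bits. Its *loss* is
$$\Lambda=\mathbb E[-\ln P(Y)]-k\ln2=\mathbb D(P_Y\Vert P)+\bigl(\mathbb H(Y)-k\ln 2\bigr). \tag{3}$$
The two terms on the right are the informational divergence and the rate loss, and both are nonnegative. For a deterministic encoder the second vanishes, and $\Lambda$ is the divergence studied in [1].

The *redundancy* of a compressor is $\mathbb E[\ell]\ln2-\mathbb H(X^n)$, where $X^n$ is drawn from $P$.

### D. Agreeing on quantized probabilities

One way to obtain tolerance is to restore exact agreement and then run an ordinary arithmetic coder. We call a compressor *synchronizing* if it works as follows.

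- At step $t$ it chooses a pmf $\hat p_t$ as a function of $p_1,\dots,p_t$ and $x_1,\dots,x_{t-1}$.
- It forms a helper message $h$. For every $\Delta$-close $Q$, all $\hat p_t$ can be recovered from $h$, the source string, and $q_1,\dots,q_n$.
- It spends at least $-\ln\mu(h)-\sum_t\ln\hat p_t(x_t)$ nats, where $\mu$ is a fixed pmf.

Binary PMATIC has this form. No choice of quantizer makes such a scheme linear in $\Delta$.

**Proposition 1.** *Let $m=2$ and let $\Delta$ be small enough. For every $n$, every synchronizing compressor has redundancy at least $n\Delta^{2/3}/6$ on some model with all probabilities in $[1/4,3/4]$.*

The proof is in Appendix A.

### E. Preview: coding without agreement

Our decoders never learn the encoder's probabilities, even in rounded form. Symbols are selected by races.

The compressor describes a race that the source symbol $x$ wins with margin $\Delta$. Then $x$ also wins under $q$. Such races have probability $\sigma_{-\Delta}(p(x))$, so the extra cost is about $\Delta(1-p(x))$.

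The matcher builds a race from data bits and emits the winner $y$. It then returns to the data stream a description of what $y$ does not reveal about the race. The decoder must accept every race in which $y$ is within $\Delta$ of winning under $q$. The encoder does not know $q$, so it must allow for every race in which $y$ is within $2\Delta$ of winning under $p$. The extra cost is about $2\Delta(1-p(y))$.

It was observed in [1] that a matcher is not simply a compressor run backwards. Under mismatch, the two problems even have different optimal losses.

## III. The Tolerant Matcher

### A. Basic operations

*1) Run a race.* Let $M$ be a power of two. For $j=1,\dots,M$, fix a rational number $\xi(j)$ strictly between the $(j-1)/M$ and $j/M$ quantiles of the unit exponential law. A *race* is a vector $u\in\{1,\dots,M\}^m$, which we identify with $m\log_2M$ bits.

Take weights $w(a)\ge0$ with $w(y)>0$. The fraction of races satisfying $w(a)\xi(u_y)\le w(y)\xi(u_a)$ for all $a\ne y$ lies within
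$$\frac{w(y)}{\sum_a w(a)}\pm\frac mM . \tag{4}$$
The same holds with strict inequalities. To see this, note that for independent exponential variables the probability is exactly $w(y)/\sum_a w(a)$. Replace the variables by their discrete versions one at a time. In each variable the event is a half-line, so each replacement changes the probability by at most $1/M$.

*2) Cover a product set.* The second operation names a point in a product of sets that only the encoder knows.

**Proposition 2.** *For every integer $b\ge1$ and every $0<\gamma\le1$ there is an integer $L_0$, polynomial in $b/\gamma$, with the following property. For each multiple $L$ of $L_0$ there is a prefix-free set of binary descriptions, each of which expands in polynomial time to a point of $(\{0,1\}^b)^L$. For any nonempty sets $S_1,\dots,S_L\subseteq\{0,1\}^b$ with densities $\alpha_t=|S_t|/2^b$, some description of at most*
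$$\sum_{t=1}^L\log_2\frac1{\alpha_t}+\gamma L$$
*bits expands to a point of $S_1\times\dots\times S_L$. A randomized algorithm finds one in expected time polynomial in $L$, $b$ and $1/\gamma$, given a routine that counts the elements of $S_t$ with a given prefix.*

The proof is in Appendix B. We call the search algorithm *cover*.

### B. Encoder

Fix $0<\Delta\le1$, $0<\gamma\le1/20$ and $p_{\min}>0$. Put $\tau=\gamma/(100m)$, and let $M$ be the least power of two with $M\ge10m/(\gamma\tau)$. For $s\ge0$ define the set of races
$$W(p,y,s)=\bigl\{u:\ p(a)\xi(u_y)\le e^{s}p(y)\xi(u_a)\text{ for all }a\ne y\text{ with }p(a)\ge e^s\tau\bigr\}.$$
If $p$ and $q$ satisfy (1), then
$$W(p,y,s)\subseteq W(q,y,s+\Delta). \tag{5}$$
Indeed, $q(a)\ge e^{s+\Delta}\tau$ implies $p(a)\ge e^s\tau$, and (1) converts the inequality for $p$ into the one for $q$.

A *list* is a sequence of $M$ races, so it has $b=Mm\log_2M$ bits. For $u\in W(p,y,2\Delta)$, let $S(p,y,u)$ be the set of lists whose first entry in $W(p,y,2\Delta)$ exists and equals $u$.

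Apply Proposition 2 with this $b$ and with $\gamma/5$ in place of $\gamma$. Let the frame length $L$ be the least multiple of $L_0$ with $L\ge(2/\gamma)\ln(1/p_{\min})$, and put $B=Lm\log_2M$.

**Algorithm 1 (Encoder).** Regard the input as a stack with the first bit on top.

1. While the stack holds at least $B$ bits:
   1. Emit the flag symbol $0$. Pop $B$ bits and read them as races $u_1,\dots,u_L$.
   2. For $t=1,\dots,L$, call the model to obtain $p_t$. Among the symbols $a$ with $p_t(a)\ge\tau$, emit one that minimizes $\xi(u_{t,a})/p_t(a)$, and call it $y_t$.
   3. Run *cover* on the sets $S(p_t,y_t,u_t)$ and push the description onto the stack.
2. Emit the flag symbol $1$. Pad the stack to $B$ bits with $10\dots0$ and emit these bits as symbols. We call them the *tail*.

### C. Decoder

**Algorithm 2 (Decoder).**

1. Use the flags to locate the frames and the tail. Remove the padding from the tail to obtain a stack.
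2. For each frame, from the last to the first:
   1. Pop one description and expand it to $L$ lists.
   2. For each $t$, call the model to obtain $q_t$. Let $u_t$ be the first entry of list $t$ that lies in $W(q_t,y_t,\Delta)$.
   3. Push the $B$ bits of $u_1,\dots,u_L$.

### D. Implementation

Only the table $\xi$ and the expansion map must agree exactly at the two ends, and neither involves the model. Model outputs enter only through comparisons. We count an arithmetic operation on a model output as one step.

The prefix counts needed by *cover* take polynomial time. To count the races in $W(p,y,2\Delta)$ with a given prefix, sum over the at most $M$ values of coordinate $y$; the other coordinates are then constrained separately. Now consider a prefix of a list. If one of its complete entries lies in $W(p,y,2\Delta)$, then either all completions belong to $S(p,y,u)$ or none do. Otherwise, the current entry must either become $u$, or fall outside $W(p,y,2\Delta)$ and be followed by a valid shorter list. Valid lists of each length are counted by a geometric sum, as in (8) below.

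We show below that every description is shorter than $B$ bits. The encoder therefore reads its input online with bounded memory. The decoder works backwards, so its latency is one codeword.

## IV. Analysis

### A. Informational divergence

The first theorem is a tolerant version of the interval ratio bound in [1, Proposition 1].

**Theorem 1.** *Let $0<\Delta\le1$, $0<\gamma\le1/20$ and $p_{\min}>0$. Algorithms 1 and 2 form a one-call matcher that is $\Delta$-tolerant on the models with all probabilities in $[p_{\min},1-10\gamma]$. For every such model, every input of $k$ bits and every resulting codeword $\mathbf y$,*
$$\ln\frac{2^{-k}}{P(\mathbf y)}\le 2\Delta\sum_{t=1}^T\bigl(1-p_t(y_t)\bigr)+\gamma T+C. \tag{6}$$
*The constant $C$ and the expected time per symbol are polynomial in $m$, $1/\gamma$ and $\ln(1/p_{\min})$, and do not depend on $k$.*

*Proof.* We first show tolerance. The choice of $y_t$ and two applications of (5) give
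$$u_t\in W(p_t,y_t,0)\subseteq W(q_t,y_t,\Delta)\subseteq W(p_t,y_t,2\Delta).$$
The race $u_t$ is the first entry of its list in the largest set, so it is also the first entry in the middle set. Each pass of the decoder therefore undoes one pass of the encoder.

Next we bound the length of a description. Drop the index $t$, put $z=p(y)\ge\tau$, and let $\omega$ be the density of $W(p,y,2\Delta)$. Use (4) with weight $z$ for $y$, weight $e^{-2\Delta}p(a)$ for each other symbol with $p(a)\ge e^{2\Delta}\tau$, and weight zero for the rest. The weights sum to at least
$$z+e^{-2\Delta}(1-z)-m\tau\ \ge\ \bigl(z+e^{-2\Delta}(1-z)\bigr)(1-e^2m\tau).$$
Since $\sigma_{2\Delta}(z)\ge\tau$, the choices of $\tau$ and $M$ give
$$\omega+\frac1M\le\frac{\sigma_{2\Delta}(z)}{1-e^2m\tau}+\frac{m+1}M\le(1+0.3\gamma)\,\sigma_{2\Delta}(z). \tag{7}$$
The density of $S(p,y,u)$ is
$$\alpha=M^{-m}\sum_{j=0}^{M-1}(1-\omega)^j\ge\frac{M^{-m}}{\omega+1/M}, \tag{8}$$
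where we used $(1-\omega)^M\le1/(1+M\omega)$. By (7), (8) and Proposition 2, one frame shortens the stack by at least
$$\sum_{t=1}^L\Bigl(-\ln\sigma_{2\Delta}\bigl(p_t(y_t)\bigr)-\frac\gamma2\Bigr)\quad\text{nats}. \tag{9}$$
For $z\le1-10\gamma$ we have $-\ln\sigma_{2\Delta}(z)\ge\ln(1+10e^{-2}\gamma)\ge\gamma$. Hence (9) is at least $\gamma L/2$, and the encoder halts.

The sum of (9) over all frames is at most $k\ln2$. By (2), the frame symbols therefore contribute at most
$$k\ln2+2\Delta\sum_t\bigl(1-p_t(y_t)\bigr)+\gamma T/2$$
to $-\ln P(\mathbf y)$. Each flag $0$ contributes at most $\ln(1/p_{\min})\le\gamma L/2$. The last flag and the tail contribute at most $C=(B+1)\ln(1/p_{\min})$. This proves (6). The running time follows from Proposition 2 and Section III-D. ∎

If *cover* is replaced by exhaustive search, the matcher becomes deterministic and (6) still holds.

We now normalize. Let $\Delta^2\le p_{\min}/10$ and $\gamma=\Delta^2$. Then Theorem 1 covers all models with probabilities at least $p_{\min}$. Since $\mathbb E T\ge k/\log_2m$, we have $C\le\Delta^2\,\mathbb ET$ once $k$ exceeds a polynomial threshold. For such $k$, (6) gives $\Lambda\le4\Delta\,\mathbb ET$.

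Let $g_t$ be the conditional law of $Y_t$ given the earlier output. The codebook is prefix-free, so
$$\mathbb D(P_Y\Vert P)=\mathbb E\sum_{t\le T}\mathbb D(g_t\Vert p_t).$$
The Pinsker and Cauchy–Schwarz inequalities yield
$$\mathbb E\sum_{t\le T}\Vert g_t-p_t\Vert_{\rm TV}\le\sqrt{\Lambda\,\mathbb ET/2}\le\sqrt{2\Delta}\;\mathbb ET. \tag{10}$$
Put $\bar G=\mathbb E\bigl[\sum_{t\le T}G(p_t)\bigr]/\mathbb ET$. Taking expectations in (6) and using (10), we obtain
$$\frac{\mathbb D(P_Y\Vert P)}{\mathbb ET}\le\frac{\Lambda}{\mathbb ET}\le2\Delta\bar G+5\Delta^{3/2}. \tag{11}$$

### B. Rate

Define $\bar H$ like $\bar G$, with the entropy $\mathbb H(p_t)$ in place of $G(p_t)$. Under the assumptions of (11), equations (3) and (10) give
$$\Bigl|\frac{k\ln2}{\mathbb ET}-\bar H\Bigr|\le4\Delta+\sqrt{2\Delta}\,\ln\frac1{p_{\min}}.$$
The rate thus approaches the entropy of the target as $\Delta\to0$.

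### C. Optimality

The leading term of (11) cannot be improved, even if both ends know that the target is nearly memoryless.

**Theorem 2.** *Fix a positive pmf $\bar p$, a neighborhood $\mathcal N$ of $\bar p$, and $\varepsilon>0$. The following holds for all sufficiently small $\Delta$ and all $k$. If a one-call matcher is $\Delta$-tolerant on the models with all pmfs in $\mathcal N$, then on one of these models*
$$\Lambda\ge(2-\varepsilon)\,\Delta\,G(\bar p)\;\mathbb ET .$$
*The matcher may use unlimited computation and shared randomness, and its decoder may make any number of calls.*

The proof is in Appendix C. We make no claim about encoders that explore the model away from their output.

Fix $p_{\min}<1/m$ and consider all models with probabilities at least $p_{\min}$. Combining (11) with Theorem 2 for uniform $\bar p$, the least worst-case loss per symbol of a tolerant one-call matcher is
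$$(2+o(1))\Bigl(1-\frac1m\Bigr)\Delta,$$
where first $k\to\infty$ and then $\Delta\to0$.

### D. Data compression

**Theorem 3.**

*(a) Let $0<\Delta\le1$ and $0<\gamma\le1/20$. There is a compressor that is $\Delta$-tolerant on all models, makes one call per symbol at each end, uses no shared randomness, and satisfies for every model and every string*
$$\ell\ln2\le\sum_{t=1}^n-\ln\sigma_{-\Delta}\bigl(p_t(x_t)\bigr)+\gamma n+C'. \tag{12}$$
*The constant $C'$ and the expected time per symbol are polynomial in $m/\gamma$. In particular, the redundancy is at most $(e^\Delta-1)\,\mathbb E\sum_tG(p_t)+\gamma n+C'$.*

*(b) For every $\Delta>0$, the length function in (12) is minimal in the following sense. Let $c(p,a)\le-\ln\sigma_{-\Delta}(p(a))$ for all $p$ and $a$. Suppose that for every $\gamma>0$ and all large $n$, some compressor that is $\Delta$-tolerant on all models always satisfies $\ell\ln2\le\sum_tc(p_t,x_t)+\gamma n$. Then $c(p,a)=-\ln\sigma_{-\Delta}(p(a))$ for all $p$ and $a$.*

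*(c) Fix $\bar p$, $\mathcal N$ and $\varepsilon$ as in Theorem 2. For all sufficiently small $\Delta$ and all $n$, every compressor that is $\Delta$-tolerant on the models with all pmfs in $\mathcal N$ has redundancy at least $(1-\varepsilon)\Delta G(\bar p)\,n$ on one of them. This allows shared randomness and any number of calls at both ends.*

*Proof.* (a) Take $\tau$ and $M$ as in Section III-B. Put $\tilde p(a)=p(a)+\tau$ and $\tilde q(a)=q(a)+\tau$. Each ratio $\tilde q(a)/\tilde p(a)$ lies between $q(a)/p(a)$ and 1, so (1) also holds for $\tilde p$ and $\tilde q$.

For a source symbol $x$, let $S$ be the set of races with
$$e^{\Delta}\tilde p(a)\,\xi(u_x)<\tilde p(x)\,\xi(u_a)\qquad\text{for all }a\ne x .$$
For $u\in S$, the symbol $x$ is the unique minimizer of $\xi(u_a)/\tilde q(a)$. The encoder runs *cover* on these sets, frame by frame, with $\gamma/2$ in place of $\gamma$. It pads the last frame with full sets. The decoder expands each description and then recovers the symbols in order.

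Put $z=p(x)$ and $A=z+e^\Delta(1-z)\in[1,3]$. By (4) and $m/M\le\tau/6$, the density of $S$ is at least
$$\frac{z+\tau}{A(1+3m\tau)}-\frac mM\ \ge\ \frac{z}{A(1+3m\tau)}\ \ge\ e^{-\gamma/2}\sigma_{-\Delta}(z).$$
Proposition 2 now gives (12). Prefix counts are computed as in Section III-D. The redundancy bound follows from $\ln A\le(e^\Delta-1)(1-z)$.

(b) Fix a pmf $q$, and let $q^{(a)}$ be $q$ with the logit of $a$ raised by $\Delta$. For each string $\mathbf x$, consider the model that has $p_t=q^{(x_t)}$ along $\mathbf x$ and $q$ elsewhere. All these models are $\Delta$-close to the memoryless model $q$, so the $m^n$ resulting codewords are distinct and prefix-free. Kraft's inequality and $\gamma\to0$ give
$$\sum_a e^{-c(q^{(a)},a)}\le1.$$
By assumption, the term for $a$ is at least $\sigma_{-\Delta}(q^{(a)}(a))=q(a)$. Hence every term equals $q(a)$. Every pair $(p,a)$ has the form $(q^{(a)},a)$ for some $q$.

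Part (c) is proved in Appendix D. ∎

With $\gamma=\Delta^2$, parts (a) and (c) show that the least worst-case redundancy per symbol is $(1+o(1))(1-1/m)\Delta$ for long strings. This is half the optimal loss of one-call matching.

Algorithm 2 does not need to know $k$, so the compressor can feed the matcher. This converts a source into a target, as in [1], and tolerates mismatch in both models.

## V. Numerical Results

The table evaluates the bounds for binary symbols and long inputs, in nats per symbol and in the worst case over models. The second column is the explicit lower bound (13). The last two columns are the leading terms of the optimal losses.

| $\Delta$ | Synchronizing compressors, at least | Optimal compression | Optimal one-call matching |
|---|---|---|---|
| $10^{-4}$ | $3.9\cdot10^{-4}$ | $5\cdot10^{-5}$ | $10^{-4}$ |
| $10^{-6}$ | $1.9\cdot10^{-5}$ | $5\cdot10^{-7}$ | $10^{-6}$ |
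| $10^{-8}$ | $9.1\cdot10^{-7}$ | $5\cdot10^{-9}$ | $10^{-8}$ |

For targets near the pmf $(0.3,0.7)$ used in [1], the optimal one-call matching loss is about $0.84\Delta$.

These values are not simulation results. The polynomials in Proposition 2 have high degree, and the frame lengths from our proof are too large for practical use.

## Appendix A: Proof of Proposition 1

Let $N=\lceil3/\Delta\rceil$. Index $i\in\{0,\dots,N\}$ stands for the pmf with $p(1)=1/4+i/(2N)$. The log-odds of neighboring indices differ by at most $8/(3N)\le\Delta$.

Independently for each $t$, draw the encoder's index $I_t$ uniformly from $\{1,\dots,N\}$, and draw $X_t$ from that pmf. Let the decoder's index $J_t$ be $I_t$ or $I_t-1$ according to a fair coin. The helper message satisfies
$$\mathbb E[-\ln\mu(h)]\ge\mathbb H(\hat p_1,\dots,\hat p_n\mid X^n,J^n)\ge\sum_t\mathbb H(\hat p_t\mid X^n,J^n,I^{t-1}).$$

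Condition on everything before time $t$. Then $\hat p_t$ is a function of $I_t$. Suppose it is constant on $K$ maximal intervals, of lengths $n_1,\dots,n_K$.

There are $K-1$ indices $j$ at which the function changes between $j$ and $j+1$. Each equals $J_t$ with probability $1/N$. Given $J_t=j$ and $X_t$, both values of $I_t$ have probability at least $1/4$, so their entropy exceeds $1/2$. Step $t$ thus contributes at least $(K-1)/(2N)$ to the cost of the helper message.

By Pinsker's inequality and convexity,
$$\mathbb E\,\mathbb D(p_t\Vert\hat p_t)\ge\frac2N\sum_{j=1}^K\frac{n_j^3-n_j}{12(2N)^2}\ge\frac1{24}\Bigl(\frac1{K^2}-\frac1{N^2}\Bigr).$$
The arithmetic–geometric mean inequality gives $K/(2N)+1/(24K^2)\ge3(384N^2)^{-1/3}$. The redundancy per symbol, averaged over the model, is therefore at least
$$0.41\,N^{-2/3}-1/N. \tag{13}$$
This exceeds $\Delta^{2/3}/6$ for small $\Delta$, and some model is at least as bad as the average. ∎

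## Appendix B: Proof of Proposition 2

Entropies in this appendix are in bits. The binary entropy function satisfies $h_2(a)\le2\sqrt{a(1-a)}$. Step 1 is standard [15]–[17] and Step 2 is the simulation method of [12]. The remaining steps extend that method to arbitrary sets and remove the shared randomness.

*Step 1: Polarization.* Let $r=2^\kappa$. Let the biases $\mu_1,\dots,\mu_r$ be independent and identically distributed (iid). Given the biases, let $V_1,\dots,V_r$ be independent bits with means $\mu_j$. Let $\tilde V$ be the polar transform of $V$, an invertible linear map [15]. Define
$$a_i=\Pr[\tilde V_i=1\mid\tilde V^{i-1},\mu],\qquad Z_i=\mathbb E\,2\sqrt{a_i(1-a_i)},\qquad H_i=\mathbb E\,h_2(a_i)\le Z_i .$$
The chain rule gives $\sum_iH_i=r\,\mathbb E\,h_2(\mu_1)$.

Doubling $r$ replaces each value $Z$ by the two values
$$Z^+=\mathbb E[z_1z_2]=Z^2,\qquad Z^-=\mathbb E\sqrt{z_1^2+z_2^2-z_1^2z_2^2},$$
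where $z_1,z_2$ are independent copies of $2\sqrt{a_i(1-a_i)}$. The square root is convex in each variable and at most $z_1+z_2-z_1z_2$. Hence $Z\sqrt{2-Z^2}\le Z^-\le2Z-Z^2$. The lower bound implies $1-Z^-\le(1-Z^2)^2/(1+Z)$. For $\phi(Z)=\sqrt{Z(1-Z)}$ it follows that
$$\phi(Z^+)+\phi(Z^-)\le\Bigl(\sqrt{Z+Z^2}+\sqrt{(2-Z)(1-Z^2)}\Bigr)\phi(Z).$$
The two radicands sum to $2-Z^2+Z^3$, so the bracket is less than 2 on $(0,1)$. It equals $\sqrt2$ at both endpoints. Its maximum is therefore $2\theta$ for an absolute constant $\theta<1$, and
$$\frac1r\sum_i\phi(Z_i)\le\zeta:=\theta^\kappa .$$
Consequently, only a fraction $O(\sqrt\zeta)$ of the indices have $\zeta<Z_i<1-\zeta$.

*Step 2: One row.* For now, let both ends share uniform bits $K_1,\dots,K_r$. The encoder knows the biases and chooses $\tilde V_1,\dots,\tilde V_r$ in order. It sets $\tilde V_i=K_i$ with probability equal to twice the conditional probability of that value, capped at 1. Otherwise it *flips*, that is, it sets $\tilde V_i=1-K_i$.

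Then $\tilde V_i$ has conditional mean $a_i$, so $V$ has exactly the product law with the given biases. The decoder obtains $V$ from the flips. For iid biases, a flip at index $i$ has probability
$$\mathbb E\,|a_i-\tfrac12|\le\tfrac12\sqrt{1-Z_i^2}.$$

*Step 3: Arbitrary biases.* Given any $r^3$ biases, arrange them in $r^2$ rows of length $r$ by a shared random permutation. Apply Step 2 to each row. Each row is within total variation $1/r$ of an iid sample from the empirical law of the biases. Define $Z_i$ and $H_i$ using that law.

Describe the flips in column $i$ by their number and by their rank among the patterns with that number. Let $f_i$ be the flip probability in this column. By Jensen's inequality, the column costs at most $r^2h_2(f_i)+O(\log r)$ bits on average. There are three cases.

- If $Z_i\le\zeta$, then $h_2(f_i)\le1\le1-H_i+\zeta$.
- If $Z_i\ge1-\zeta$, then $f_i\le\sqrt\zeta+1/r$, so $h_2(f_i)\le2(\sqrt\zeta+1/r)^{1/2}$.
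- The remaining indices form a fraction $O(\sqrt\zeta)$, and each has $h_2(f_i)\le1$.

Summing over the columns, an exact sample of the $r^3$ bits costs on average at most
$$\sum_t\bigl(1-h_2(\mu_t)\bigr)+O(r^{3-c_0})$$
bits, for an absolute constant $c_0>0$. Choose $r$, polynomial in $b/\gamma$, so that the last term is at most $\gamma r^3/(3b)$.

*Step 4: Sets.* Given $r^3$ sets, apply Step 3 once for each of the $b$ bit positions, with independent shared randomness. In each round, let $\mu_t$ be the fraction of elements with next bit 1 among those elements of $S_t$ that agree with the bits already chosen. The outcome is uniform on $\prod_tS_t$. By the chain rule, the mean cost is at most $\sum_t\log_2(1/\alpha_t)+\gamma r^3/3$.

The $a_i$ are computed exactly by the successive cancellation recursion [15]. All numbers in it are ratios of integers with $O(br)$ bits.

*Step 5: No shared randomness.* The randomness shared in Step 4 can be written with a fixed number $\ell_0=O(br^3\log r)$ of bits. Let $L_0$ be the least multiple of $r^3$ with $L_0\ge3\ell_0/\gamma$. The encoder draws this randomness itself and writes it at the start of the description. It then uses it for all $L/r^3$ groups of sets.

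With $A=\sum_t\log_2(1/\alpha_t)\le bL$, the mean length is at most $A+2\gamma L/3$. By Markov's inequality, the length is at most $A+\gamma L$ with probability at least $\gamma/(6b)$. The encoder repeats until this happens.

The descriptions are prefix-free. The header and the flip counts have fixed lengths, and each count determines the length of the rank that follows it. ∎

## Appendix C: Proof of Theorem 2

We draw the encoder's model at random, and we choose the decoder's model so that each input occupies as much of the decoder's observation space as possible. Kraft's inequality then limits the number of inputs. Asymptotic notation refers to $\delta\to0$, with $m$ and $\bar p$ fixed.

*Step 1: A random model.* For $i\in\mathbb R^m$, let $p[i]$ be the pmf proportional to $\bar p(a)e^{\delta i_a}$. Let $1_a$ be the $a$th unit vector. Let $\rho$ be the pmf on $\mathbb Z$ proportional to $\exp(-\delta^{3/4}|j|)$, and use the same letter for its product on $\mathbb Z^m$.

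Define the box $\mathcal B=\{i\in\mathbb Z^m:\max_a|i_a|\le\delta^{-7/8}\}$. On $\mathcal B$ we have $p[i]\to\bar p$ uniformly, so $p[i]\in\mathcal N$ for small $\delta$. The complement and the boundary of $\mathcal B$ have $\rho$-probability $O(\exp(-\delta^{-1/8}))=o(\delta)$.

Let $I$ have the law $\rho$ conditioned on $\mathcal B$. Give every context the pmf $p[I]$, using independent copies of $I$. In this appendix $\delta=2\Delta$.

*Step 2: A transport inequality.* Let $S\subset\mathbb Z$ be finite and let $\delta$ be small. We claim that part of the mass $\rho(i)$ of each $i\in S$ can be moved to $i-1$ so that the resulting measure $\lambda$, of total mass $\rho(S)$, satisfies
$$\sum_i\lambda(i-1)\ln\frac{\lambda(i-1)}{\rho(i)}+\delta\cdot(\text{moved mass})\le O(\delta^{5/4}), \tag{14}$$
uniformly in $S$.

Put $\eta=\sqrt\delta$ and $\chi=\exp(\delta^{3/4})-1$, so that $|\rho(i-1)/\rho(i)-1|\le\chi$. Assume $\eta\le1/12$ and $\chi\le1$. Define
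$$\beta_i=0\ \text{ for }i\notin S,\qquad \beta_i=\beta_{i-1}+\eta(1-\beta_{i-1})\ \text{ for }i\in S.$$
Leave the fraction $\beta_i$ of the mass at $i$ and move the rest. Define
$$d_i=\frac{\rho(i-1)\beta_{i-1}-\rho(i)\beta_i}{\rho(i)},\qquad F=\sum_{i\notin S}\rho(i)d_i,\qquad K=\sum_{i\in S}\rho(i)(1-\beta_{i-1}).$$
The moved mass is at most $K$, and $\sum_i\rho(i)d_i=0$ by telescoping.

For $i\in S$ we have $\lambda(i-1)/\rho(i)=1+d_i$, and we use $(1+d)\ln(1+d)\le d+d^2$. For $i\notin S$ we have $\lambda(i-1)/\rho(i)=d_i\in[0,2]$, and we use $d\ln d\le d-d/4$. In particular $F\ge0$. The sum in (14) is therefore at most
$$\sum_{i\in S}\rho(i)d_i^2-F/4 .$$
For $i\in S$, the number $d_i$ differs from $-\eta(1-\beta_{i-1})$ by at most $\chi$. This gives $\sum_{i\in S}\rho(i)d_i^2\le2\chi^2+2\eta^2K$. Together with the telescoping identity, it also gives $\eta K\le\chi+F$. The left side of (14) is thus at most
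$$2\chi^2+3\eta^2K-F/4\ \le\ 2\chi^2+3\eta\chi+(3\eta-\tfrac14)F\ \le\ 2\chi^2+3\eta\chi ,$$
which proves (14).

*Step 3: One symbol.* Define a pmf on pairs of a symbol $y$ and a vector $j\in\mathbb Z^m$ by
$$\nu(y,j)=\frac{\rho(j+1_y)\;p[j](y)}{z_0}.$$
Since $\sigma_{-\delta}(z)=z-\delta z(1-z)+O(\delta^2)$, the normalizing constant is
$$z_0=\sum_i\rho(i)\sum_y\sigma_{-\delta}\bigl(p[i](y)\bigr)=1-\delta G(\bar p)+o(\delta).$$

Let $Y=f(I)$ for an arbitrary function $f$. For each $y$ and each lattice line parallel to $1_y$, apply Step 2 to the points $i\in\mathcal B$ of that line with $f(i)=y$. This defines a random vector $J\in\{I,I-1_Y\}$. Let $\lambda$ now denote the law of $(Y,J)$.

On each line, $\rho$ is a multiple of the one-dimensional $\rho$, and for each $y$ these multiples sum to one. Summing (14) and dividing by $\rho(\mathcal B)=1-o(\delta)$ gives
$$\mathbb E\ln\frac{\lambda(Y,J)}{\rho(J+1_Y)}+\delta\Pr[J\ne I]\le o(\delta).$$
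Moreover, $p[J](Y)\ge e^{-\delta}p[I](Y)$ when $J\ne I$. Hence, uniformly in $f$,
$$\mathbb D(\lambda\Vert\nu)\le\mathbb E\bigl[-\ln p[I](Y)\bigr]-\delta G(\bar p)+o(\delta). \tag{15}$$

*Step 4: Records are prefix-free.* Condition on any randomness that the code uses. A one-call encoder sees iid indices $I_1,I_2,\dots$, and $T$ is a stopping time. Given the input and the past, $Y_t$ is a function of $I_t$. Apply Step 3 to this function to generate $J_t$, and let $\lambda_t$ be the conditional law of $(Y_t,J_t)$. We call $((Y_t,J_t))_{t\le T}$ the *record* of the run.

Suppose that the record of one run is a prefix of the record of a second run. Define three models.

- $P'$ has the pmfs of the second run along its output, and $\bar p$ elsewhere.
- $P$ has the pmfs of the first run along its output, and agrees with $P'$ elsewhere.
- $Q$ has the pmfs $p[J_t+\frac12 1_{Y_t}]$ along the second output, and $\bar p$ elsewhere.

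Since $I_t\in\{J_t,J_t+1_{Y_t}\}$ and $\delta/2=\Delta$, the model $Q$ is $\Delta$-close to both $P$ and $P'$. The encoder is one-call, so it reproduces the two runs on $P$ and $P'$. The decoder with model $Q$, reading the second output, must be correct for both runs. They therefore have the same input and the same length.

Let $\pi(\mathbf v)$ be the sum of $\prod_t\nu(y_t,j_t)$ over all records of input $\mathbf v$. Kraft's inequality gives $\sum_{\mathbf v}\pi(\mathbf v)\le1$.

*Step 5: Summation.* For a fixed input $\mathbf v$, the probability of a run is the product over $t$ of two factors. One is $\lambda_t(y_t,j_t)$. The other is the conditional probability of $i_t$ given $(y_t,j_t)$ and the past. For each record, the products of the second factors sum to at most one. Therefore
$$\mathbb E\Bigl[\prod_{t\le T}\frac{\nu(Y_t,J_t)}{\lambda_t(Y_t,J_t)}\Bigm|\mathbf v\Bigr]\le\pi(\mathbf v).$$
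Averaged over the uniform input, this expectation is at most $2^{-k}$. If $\mathbb ET<\infty$, Jensen's inequality and (15) give
$$k\ln2\le\mathbb E\sum_{t\le T}\mathbb D(\lambda_t\Vert\nu)\le\mathbb E[-\ln P(Y)]-\bigl(\delta G(\bar p)-o(\delta)\bigr)\mathbb ET .$$
Hence, for small $\Delta$, the variable
$$-\ln P(Y)-k\ln2-(2-\varepsilon)\Delta G(\bar p)\,T$$
has nonnegative mean. For small $\Delta$, each symbol increases this variable by at least a positive constant. So the variable is bounded below, and its mean is also nonnegative if $\mathbb ET=\infty$. Averaging over the randomness of the code, we find a model for which its conditional mean is nonnegative. ∎

## Appendix D: Proof of Theorem 3(c)

Use the random model of Appendix C, Step 1, now with $\delta=\Delta$. At every context, independently, draw a symbol $X$ from the pmf $p[I]$ of that context. Put $J=I-1_X$ and give the decoder the pmf $p[J]$. The two models are $\Delta$-close.

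Generate $X^n$ by starting at the empty context and following the drawn symbols. Given the encoder's model $P$, this string has law $P$.

Condition on the decoder's indices and on any shared randomness. The possible codewords are prefix-free and determine $X^n$. The triples $(I,X,J)$ met along the string are iid, and the symbols at different contexts remain independent given the decoder's indices. It follows that $\mathbb E[\ell]\ln2\ge n\,\mathbb H(X|J)$. The mean entropy of the source is $n\,\mathbb H(X|I)$. It remains to compare these two conditional entropies.

Suppose that $j+1_a\in\mathcal B$ for all $a$. Then
$$\Pr[X=a\mid J=j]\ \propto\ \rho(j+1_a)\,p[j+1_a](a)=\rho(j)\,p[j](a)\,e^{O(\delta^{3/4})}.$$
The divergence of this posterior from $p[j]$ is at most their $\chi^2$-divergence, which is $O(\delta^{3/2})$. Other values of $j$ occur only if $I$ lies on the boundary of $\mathcal B$. This has probability $o(\delta)$, and the divergence is then $O(1)$. Therefore
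$$\mathbb H(X|J)=\mathbb E\bigl[-\ln p[J](X)\bigr]-o(\delta).$$
Since $p[J](X)=\sigma_{-\delta}(p[I](X))$, inequality (2) gives
$$\mathbb H(X|J)\ge\mathbb H(X|I)+\delta\,\mathbb E\,G(p[I])-o(\delta)=\mathbb H(X|I)+\delta G(\bar p)-o(\delta).$$
The redundancy, averaged over the model, is thus at least $n(\Delta G(\bar p)-o(\Delta))$. Some model is at least as bad as the average. ∎
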